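# Linearly discounted economic MPC with growing horizons for irreversible systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linearly discounted economic model predictive control (MPC) without terminal conditions is known to be nearly optimal for strictly dissipative systems that are locally controllable at an optimal periodic orbit. We allow arbitrary optimal behavior and irreversible decisions, so that the optimal average cost may depend on the initial state. Besides continuity, compactness and control invariance, we assume one inequality: within $m$ steps, no trajectory saves more than $\omega(m)$ relative to the optimal $m$-step average cost, where $\omega$ is nondecreasing. If $\sum_m\omega(m)/m^2<\infty$, the linearly discounted scheme with horizon $N_0+t$ at time $t$ approaches the optimal average cost from every initial state as $N_0\to\infty$. A variant of the inequality replaces control invariance and yields recursive feasibility below a cost ceiling. If $\omega(m)/m$ is nonincreasing, summability is also necessary: without it, every deterministic controller that sees the cost only through finite predictions fails on some system. For such $\omega$ and horizons $N_t$ with increments zero or one, the least worst-case loss of these controllers is of order $\min\{1,\sum_t\omega(N_t)/N_t^2\}$, and a quadratic discount attains this order. We also give a rule that adjusts the horizon online without knowing $\omega$.

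## 1 Introduction

Economic MPC without terminal conditions is attractive because it requires no knowledge of the optimal operating behavior. Its guarantees nevertheless depend on that behavior. Grüne [4] treats optimal steady states. Müller and Grüne [10] show that the standard scheme can fail for optimal periodic orbits. Schwenkel, Hadorn, Müller and Allgöwer [13] remove this failure by discounting the stage cost linearly, and they ask whether the resulting scheme (LDE-MPC) works for other behaviors. Further discounts are studied in [12], and convergence of the value functions in [7]. These three works assume strict dissipativity and local controllability at a periodic orbit. More general regimes are covered in [3] by means of terminal penalties.

Many economic decisions cannot be undone: a stock is consumed or a component wears out. A receding horizon controller may then give up a little long-run performance at every step, and these losses accumulate. Example 5 is a scalar convex problem in which this ruins every discounted scheme with a fixed horizon. We therefore ask when finite predictions suffice for long-run optimality, how long they must be, and whether LDE-MPC succeeds in these cases.

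We answer these questions for classes of continuous, compactly constrained systems defined by a one-sided inequality with a modulus $\omega$ (Assumption 2). Every control invariant system belongs to the class with $\omega(m)=m$. Our main result is that LDE-MPC with horizon $N_0+t$ becomes optimal as $N_0\to\infty$ whenever $\sum\omega(m)/m^2$ converges. For nonincreasing $\omega(m)/m$, these are exactly the classes on which any deterministic controller with finite predictions can succeed. For bounded $\omega$, a horizon growing like $t^\alpha$, $0<\alpha\le1$, suffices if and only if $\alpha>1/2$. The results concern average performance and feasibility. We make no stability claim.

The closest results for state-dependent optimal costs come from dynamic programming. Mertens and Neyman [8] adapt a discount factor online under a bounded variation condition on the values. Renault [11] concatenates ever longer blocks with summable losses under a precompactness condition. The idea of enlarging the time scale to keep losses summable is taken from these works. Their hypotheses imply uniform convergence of the values, which by itself is insufficient [9]. Our hypothesis does not imply it, and our controller applies only the first input of each plan. Our series condition is the one that de Bruijn and Erdős [2] used for nearly subadditive sequences.

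The value recursion of LDE-MPC goes back to Bather [1], as noted in [7]. Its quadratic version corresponds to the anchored value iteration of Lee and Ryu [6]. For finite multichain Markov decision processes, [6] and [15] bound the loss of stationary policies obtained by anchoring. Their bounds involve the smallest positive drop in optimal gain, or the expected number of such drops. In Example 5 the drops can be arbitrarily small and infinitely many.

Sections 2 and 3 introduce the problem and the scheme. Performance is treated in Section 4, feasibility in Section 5, lower bounds in Section 6, and online adjustment of the horizon in Section 7. Section 8 concludes, and Section 9 contains the technical lemmas.

**Notation.** We write $\nu(N):=\lceil N/12\rceil$, so that $\nu(N)\le N/2$ for $N\ge2$. An infimum over the empty set is $\infty$. The letter $C$ denotes absolute constants and may change from line to line.

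## 2 Problem setup

We study the system
$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb X,\quad u(k)\in\mathbb U, \tag{1}$$
with stage cost $\ell$. As in [13], $x_u(k,x)$ is the trajectory from $x$ under $u$, and $\mathbb U^n(x)$ is the set of input sequences of length $n$ that keep it in $\mathbb X$. Let
$$J_n(x,u):=\sum_{k=0}^{n-1}\ell(x_u(k,x),u(k)),\qquad J^{\rm av}_\infty(x,u):=\limsup_{n\to\infty}\frac{J_n(x,u)}n.$$
The corresponding optimal values are
$$V_n(x):=\inf_{u\in\mathbb U^n(x)}J_n(x,u),\qquad v_n(x):=\frac{V_n(x)}n,\qquad \ell^\star(x):=\inf_{u\in\mathbb U^\infty(x)}J^{\rm av}_\infty(x,u).$$
The definitions give
$$\limsup_{n\to\infty}v_n(x)\le\ell^\star(x). \tag{2}$$

**Assumption 1 (Continuity and compactness).** The sets $\mathbb X$ and $\mathbb U$ are compact, $f$ and $\ell$ are continuous, and $0\le\ell\le1$.

The last requirement is a normalization. The others serve only to ensure that feasible finite-horizon problems have minimizers.

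A *modulus* is a nondecreasing function $\omega:\{1,2,\dots\}\to[1,\infty)$. We call it *summable* if $\sum_n\omega(n)/n^2<\infty$.

**Assumption 2 (Limited short-term savings).** For all $x\in\mathbb X$ we have $\mathbb U^1(x)\neq\emptyset$, and for all $1\le n\le m$ and $u\in\mathbb U^n(x)$,
$$J_n(x,u)\ge n\,v_m(x)-\omega(m). \tag{3}$$

Dissipativity with bounded storage gives $J_n\ge nc-\text{const}$ for one level $c$ common to all states. In (3), each state is compared with its own $m$-step average, and the savings may be unbounded. A modulus of order $m/\log^2m$ is still summable.

Moreover, (3) does not limit how much a longer horizon can improve the average cost. For instance, $f(x,u)=\min\{1,2x\}$ on $[0,1]$ with $\ell=1-x$ satisfies (3) with $\omega\equiv1$, since costs never increase along trajectories. Here the continuous functions $v_n$ have a discontinuous limit, so they do not converge uniformly.

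If $\mathbb X$ is not control invariant, we use the following variant.

**Assumption 3 (Limited savings below a ceiling).** There is $\bar c\in(0,1]$ such that for all $x\in\mathbb X$, $1\le n\le m$ and $u\in\mathbb U^n(x)$,
$$J_n(x,u)\ge n\min\{v_m(x),\bar c\}-\omega(m). \tag{4}$$

**Proposition 4 (Sufficient conditions).** Let Assumption 1 hold.

(a) If $|V_n(x)-ng(x)|\le\rho(n)$ for all $x,n$, with $g$ real-valued and $\rho$ nondecreasing, then Assumption 2 holds with $\omega=\max\{1,2\rho\}$.

(b) Let $f(x,u)=x+Gu$, let $\mathbb U$ be a polytope containing $0$, and let $\ell(x,u)=\ell_1(x)+\ell_2(u)$. If $\ell_2$ is convex and Hölder continuous with exponent $1-p\in(0,1]$, then Assumption 2 holds with $\omega(n)=Ln^p$ for some $L$.

(c) Suppose there are $\mathbb Y\subseteq\mathbb X$, $c\in[0,1)$, $\eta>0$, $D\ge0$ and a function $\lambda$ with $|\lambda|\le\bar\lambda$ such that
$$\ell(x,u)-c+\lambda(x)-\lambda(f(x,u))\ge\eta\,\mathbf 1_{\{x\notin\mathbb Y\}}$$
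for all admissible pairs, and $V_n(y)\le nc+D$ for all $y\in\mathbb Y$ and all $n$. Then Assumption 3 holds with $\bar c=\min\{1,c+\eta\}$ and $\omega\equiv\max\{1,D+2\bar\lambda\}$.

The proof is in Section 9. Part (c) contains the setting of [13]: take $c$ to be the average cost of the optimal orbit and $\mathbb Y$ the neighborhood on which local controllability holds.

## 3 Discounted MPC scheme

Fix $q\in\{1,2\}$ and define
$$b_r:=\binom{r+q-1}{q},\qquad B_r:=\sum_{i=1}^rb_i=\frac{r+q}{q+1}\,b_r.$$
The optimal control problem (OCP) and its normalized value are
$$W_N(x):=\inf_{u\in\mathbb U^N(x)}\sum_{k=0}^{N-1}b_{N-k}\,\ell(x_u(k,x),u(k)),\qquad w_N(x):=\frac{W_N(x)}{B_N}. \tag{5}$$
For $q=1$, the discount $b_{N-k}/b_N=(N-k)/N$ is that of LDE-MPC. For $q=2$ it is quadratic. The weights depend only on the remaining time, so tails of optimal sequences are optimal. With $W_0=0$,
$$W_N(x)=\inf_{u\in\mathbb U^1(x)}\big\{b_N\ell(x,u)+W_{N-1}(f(x,u))\big\}. \tag{6}$$

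A *schedule* is an integer sequence $(N_t)_{t\ge0}$ with $N_0\ge2$ and $N_{t+1}-N_t\in\{0,1\}$. At time $t$, the controller $\mu$ solves (5) with horizon $N_t$ at the current state and applies the first element of any minimizer.

**Example 5 (Exhaustible stock).** Let $\mathbb X=\mathbb U=[0,1]$, $f(x,u)=x-u$ and $\ell(x,u)=1-\frac12(x+\sqrt u)$. Put $g(x)=1-x/2$. The input $u=0$ gives $J_n=ng(x)$, and every admissible input satisfies
$$2\big(ng(x)-J_n(x,u)\big)=\sum_{k=0}^{n-1}\Big(\sqrt{u(k)}-(n-1-k)u(k)\Big)\le1+\sum_{j=1}^{n-1}\frac1{4j}.$$
Hence $\ell^\star=g$, and Assumption 2 holds with $\omega(n)=2+\ln n$.

Consider any horizon $N$ and any weights in $[0,1]$ whose first weight is $1$. Compare a minimizer $u$ with the admissible sequence $(1-s)u+s(x,0,\dots,0)$, where $s\in[0,1]$. Its first input is at least $sx$, and each later value of $x+\sqrt u$ decreases by at most $2s$. Optimality gives $\sqrt{u(0)}\ge\sqrt{sx}-2sN$. Taking $s=x/(16N^2)$ yields
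$$u(0)\ge\frac{x^2}{64N^2}.$$
Thus $x(t)\to0$ whenever $\sum_tN_t^{-2}=\infty$, in particular for every fixed horizon. The closed-loop average cost is then $1$, although $\ell^\star(1)=1/2$.

## 4 Optimal asymptotic average performance

Define the moduli $\omega_1(N):=\omega(N)+\sum_{n=1}^N\omega(n)/n$ and $\omega_2:=\omega$, and set
$$\Delta_q:=\sum_{t=0}^\infty\frac{\omega_q(N_t)}{N_t^2},\qquad \Omega_q(N):=\sum_{n=N}^\infty\frac{\omega_q(n)}{n^2}\ \ge\ \frac{\omega_q(N)}N. \tag{7}$$
We have $\omega_1(N)\le(2+\ln N)\omega(N)$. Exchanging the order of summation gives $\Omega_1(1)\le3\Omega_2(1)$. Hence $\omega_1$ is summable exactly when $\omega$ is.

**Theorem 6 (Asymptotic average performance).** Let Assumptions 1 and 2 hold. For every schedule and every $x\in\mathbb X$,
$$J^{\rm av}_\infty(x,\mu)\le v_{\nu(N_0)}(x)+C\Delta_q. \tag{8}$$

**Proof.** We may assume $\Delta_q<\infty$. For $t\le j\le t+\nu(N_t)$ we have $N_t\le N_j\le\frac32N_t$. Therefore every schedule satisfies
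$$\frac{\omega_q(N_t)}{N_t}\le27\sum_{j=t}^{t+\nu(N_t)-1}\frac{\omega_q(N_j)}{N_j^2}. \tag{9}$$

Let $\ell_t$ be the closed-loop stage cost, $z_t:=w_{N_t}(x(t))$ and $\tau_t:=(N_t-1)/(q+1)$. The technical work is done in Lemma 17, which provides two estimates. The first bounds the realized cost by the predicted average $z_t$:
$$\ell_t\le z_t+\tau_t(z_t-z_{t+1})+C\frac{\omega_q(N_t)}{N_t}. \tag{10}$$
The second shows that this prediction deteriorates slowly: for $s\le t$,
$$z_t\le z_s+C\left(\frac{\omega_q(N_t)}{N_t}+\sum_{j=s}^{t-1}\frac{\omega_q(N_j)}{N_j^2}\right). \tag{11}$$

By (9), the bracket in (11) is at most $27\sum_{j\ge s}\omega_q(N_j)/N_j^2$, which tends to zero as $s\to\infty$. Hence $\limsup z_t\le\liminf z_t$, and $z_t$ converges to some $z_\infty\le z_0+C\Delta_q$. Lemma 14 and (9) give $z_0\le v_{\nu(N_0)}(x)+C\Delta_q$.

For any constant $z$, put $e_t:=z_t-z$. Summing (10) by parts and using $0\le\tau_t-\tau_{t-1}\le\frac12$ gives
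$$\sum_{t=0}^{T-1}\ell_t\le Tz+\sum_{t=0}^{T-1}\left(\frac32|e_t|+C\frac{\omega_q(N_t)}{N_t}\right)+\tau_0e_0-\tau_{T-1}e_T. \tag{12}$$
Take $z=z_\infty$. Then $e_t\to0$ and $\tau_{T-1}=O(T)$, and $\omega_q(N_t)/N_t\to0$ by (9). Dividing by $T$ yields $J^{\rm av}_\infty(x,\mu)\le z_\infty$. $\square$

**Corollary 7 (Optimality from every initial state).** Let Assumptions 1 and 2 hold with a summable modulus, and let $N_t=N_0+t$. Then for all $x\in\mathbb X$,
$$\lim_{N_0\to\infty}J^{\rm av}_\infty(x,\mu)=\ell^\star(x)=\lim_{n\to\infty}v_n(x).$$
If $\omega(n)\le Ln^p$ with $0\le p<1$, the same holds for $N_t=N_0+\lfloor t^\alpha\rfloor$ whenever $1/(2-p)<\alpha\le1$.

**Proof.** In the first case, $\Delta_q=\Omega_q(N_0)\to0$. In the second, choose $p'>p$ with $\alpha(2-p')>1$. Then $\omega_q(n)=O(n^{p'})$, and $\Delta_q\to0$ by dominated convergence. Now combine (2), (8) and $\ell^\star(x)\le J^{\rm av}_\infty(x,\mu)$. $\square$

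In Example 5, LDE-MPC with $N_t=N_0+\lfloor t^\alpha\rfloor$, $0<\alpha\le1$, therefore becomes optimal from $x>0$ if and only if $\alpha>1/2$.

## 5 Recursive feasibility

We now drop control invariance. The controller is unchanged and does not use the ceiling $\bar c$.

**Theorem 8 (Recursive feasibility).** Let Assumptions 1 and 3 hold with a summable modulus, and let $\gamma>0$. There are constants $r_\gamma$ and $C_\gamma$, depending only on $\omega$ and $\gamma$, with the following property. If $N_0\ge r_\gamma$ and
$$v_{\nu(N_0)}(x)+C_\gamma\Delta_q\le\bar c-\gamma,$$
then the OCP is feasible along the entire closed loop from $x$, and (8) holds with $C_\gamma$ in place of $C$.

In particular, let $\ell^\star(x)<\bar c$ and $N_t=N_0+t$. Then the scheme is recursively feasible for all large $N_0$, and $J^{\rm av}_\infty(x,\mu)\to\ell^\star(x)$ as $N_0\to\infty$.

**Proof.** For the analysis, add an input "stop" that is available everywhere, costs $\bar c$, and leads to a new absorbing state with stage cost $\bar c$. We mark the quantities of this *relaxed system* by hats. It is control invariant, satisfies Assumption 1, and has $\hat W_N\le W_N$.

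A relaxed trajectory from $y\in\mathbb X$ consists of an admissible trajectory followed by steps of cost $\bar c$. Hence (4) gives
$$\hat J_n(y,u)\ge n\min\{v_m(y),\bar c\}-\omega(m),\qquad 1\le n\le m. \tag{13}$$
Since $\hat v_m\le\min\{v_m,\bar c\}$, the relaxed system satisfies Assumption 2 with the same modulus.

Lemma 18 provides $r=r_\gamma$ such that $W_N(y)\le\hat W_N(y)+B_r$ whenever $N\ge r$ and $\hat w_N(y)\le\bar c-\gamma$. At such a state the original OCP is feasible. By (6), its first input $u$ satisfies
$$b_N\ell(y,u)+\hat W_{N-1}(f(y,u))\le\hat W_N(y)+B_r.$$

Put $\hat z_t:=\hat w_{N_t}(x(t))$. Suppose $\hat z_t\le\bar c-\gamma$ for all $t<T$, which is vacuous for $T=0$. Then the closed loop exists up to time $T$, and Lemma 17 applies to the relaxed system with $R=B_r$. Together with Lemma 14 and (9), it gives
$$\hat z_T\le v_{\nu(N_0)}(x)+C(1+B_r)\Delta_q.$$
With $C_\gamma:=C(1+B_r)$, the right-hand side is at most $\bar c-\gamma$. Induction proves feasibility at all times. As in the proof of Theorem 6, $\hat z_t$ converges and its limit bounds the average cost. The last assertion follows from (2) by choosing $\gamma<\bar c-\ell^\star(x)$. $\square$

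## 6 Limits of finite predictions

We next compare discounted MPC with all controllers that use the same predictions.

**Definition 9 (Controller with finite lookahead).** Let $(N_t)$ be any sequence of positive integers. A controller with lookahead $(N_t)$ is a deterministic rule $\kappa$ for choosing admissible inputs. It may know $f,\mathbb X,\mathbb U,\omega$ and the entire past. Its input at time $t$ depends on $\ell$ only through the values
$$\ell(x_u(k,x(s)),u(k)),\qquad s\le t,\quad k<N_s,\quad u\in\mathbb U^{N_s}(x(s)).$$
Its worst-case loss is
$$\mathcal E_\omega(\kappa):=\sup\big\{J^{\rm av}_\infty(x,\kappa)-v_{\nu(N_0)}(x)\big\},$$
where the supremum is over all systems satisfying Assumptions 1 and 2 with modulus $\omega$, and all initial states.

This includes multi-step MPC and arbitrary time-varying discounts. It excludes terminal conditions designed offline from global knowledge of $\ell$. The choice of benchmark does not affect the lower bounds, because their examples satisfy $v_n(x)=\ell^\star(x)=0$ for all $n$ at the initial state.

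**Theorem 10 (Lower bounds).** Let $\omega$ be a modulus with $\omega(n)/n$ nonincreasing, and let $\kappa$ have lookahead $(N_t)$.

(a) If $(N_t)$ is a schedule, then $\mathcal E_\omega(\kappa)\ge\min\{1,\Delta_2\}$.

(b) If $\omega$ is not summable, then $\mathcal E_\omega(\kappa)=1$, however fast $N_t$ grows.

Both bounds hold already for systems with finitely many states and two inputs.

**Proof.** Both parts use the standard device of placing the consequences of a decision beyond the lookahead.

(a) Define decision times and cost levels by
$$t_0=0,\qquad t_{j+1}=t_j+N_{t_j},\qquad g_j=\min\Big\{1,\sum_{i<j}\frac{\omega(N_{t_i})}{N_{t_i}}\Big\}.$$
Since $\omega(n)/n^2$ is nonincreasing, $\lim_jg_j\ge\min\{1,\Delta_2\}$.

Fix $K\ge1$ and let $\mathbb U=\{0,1\}$. The state $(t,\sigma)$ consists of a clock $t\le t_K$ and the list $\sigma$ of inputs applied at the decision times before $t$. The clock starts at $0$, and states with $t=t_K$ are absorbing. For a word $\xi\in\{0,1\}^K$, let the cost at $(t,\sigma)$ be $g_i$, where $i$ is the largest index such that $t_i\le t$ and $\sigma_j=\xi_j$ for all $j<i$.

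Costs never decrease along trajectories. At a state whose current cost $g_i$ can be kept forever, (3) is immediate. At any other state, it is optimal to pay $g_i$ for the remaining $d\le N_{t_i}$ steps before $t_{i+1}$, and $g_{i+1}$ afterwards. Then $v_m\le g_{i+1}$ and
$$ng_{i+1}-V_n=(g_{i+1}-g_i)\min\{d,n\}\le\frac{\omega(N_{t_i})}{N_{t_i}}\min\{N_{t_i},n\}\le\omega(n).$$
So Assumption 2 holds for every $\xi$.

Up to time $t_j$, the controller sees only costs at clock values below $t_{j+1}$. These depend only on $\xi_0,\dots,\xi_{j-1}$. We can therefore define $\xi_j$ recursively as its input at time $t_j$. Its average cost is then $g_K$, whereas any trajectory with $u(0)\ne\xi_0$ has zero cost. Let $K\to\infty$.

(b) Summation by parts shows that $\sum_{s\ge2}(\omega(s)-\omega(s-1))/s$ diverges. Thus
$$c_t:=\min\Big\{1,\sum_{s=N_0+1}^t\frac{\omega(s)-\omega(s-1)}s\Big\}$$
equals $1$ from some time $T$ on. Let the initial state have cost zero, and let the first input select one of two chains of length $T$ with absorbing ends. One chain has zero cost, and the other has cost $c_t$ at depth $t$. The chains are indistinguishable at time $0$, so we may assign the costs $c_t$ to the one that $\kappa$ selects. The loss is then $1$.

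It remains to check (3) at depth $t\ge1$ of that chain. There,
$$v_n=c_t+\sum_{s=1}^{n-1}(1-s/n)(c_{t+s}-c_{t+s-1}).$$
For $n\le m$, the coefficient of the $s$-th increment in $v_m-v_n$ is at most $s/n$. Therefore
$$n(v_m-v_n)\le\sum_{s=1}^m\frac{s}{t+s}\big(\omega(t+s)-\omega(t+s-1)\big)\le\frac{m\,\omega(t+m)}{t+m}\le\omega(m).\qquad\square$$

Combining Theorems 6 and 10 gives the announced characterization.

**Corollary 11 (Universality of discounted MPC).** For a modulus with $\omega(n)/n$ nonincreasing, the following are equivalent:

1. $\omega$ is summable.
2. Controllers with finite lookahead achieve arbitrarily small worst-case loss.
3. The worst-case loss of LDE-MPC with $N_t=N_0+t$ tends to zero as $N_0\to\infty$.

Moreover, for every schedule, the scheme $\mu$ with $q=2$ satisfies
$$\min\{1,\Delta_2\}\le\inf_\kappa\mathcal E_\omega(\kappa)\le\mathcal E_\omega(\mu)\le C\min\{1,\Delta_2\},$$
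where $\kappa$ ranges over all controllers with that lookahead.

Growing the horizon does not make the discount dispensable. The next construction is an irreversible version of the waiting phenomenon in [10, Example 4].

**Proposition 12 (Failure without discount).** For every schedule there are a finite system satisfying Assumptions 1 and 2 with $\omega\equiv1$ and a state $x$ with $\ell^\star(x)=0$ from which undiscounted MPC has average cost $1/2$.

**Proof.** Let $g_t=\min\{1/2,\sum_{s<t}1/(4N_s)\}$. Since $N_s\le N_0+s$, there is $T$ with $g_T=1/2$. Take a path $y_0,\dots,y_T$ with costs $g_0,\dots,g_T$ and absorbing end. At each $y_t$ with $t<T$, add an exit to a separate chain with an absorbing end. Every step on this chain costs $g_t$, apart from a one-time surcharge of $1/2$ incurred $N_t-1$ steps after $y_t$.

At each state, $ng\le V_n\le ng+1/2$ for some $g$ and all $n$. So (3) holds with $\omega\equiv1$, and $\ell^\star(y_0)=0$.

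At time $t$ and state $y_t$, exiting has predicted cost $N_tg_t+1/2$. Moving to $y_{t+1}$, and exiting there if $t+1<T$, incurs no surcharge within the horizon. It costs at most $N_tg_{t+1}\le N_tg_t+1/4$. Hence the closed loop never exits and ends at $y_T$. $\square$

## 7 Online adjustment of the horizon

The schedule $N_0+t$ needs no knowledge of $\omega$, but it usually grows faster than necessary. The horizon can instead be raised only when the predicted average $z_t=w_{N_t}(x(t))$ has deteriorated. For a tolerance $\varepsilon>0$, define
$$d_t:=z_t-\min_{s\le t}z_s,\qquad \theta(N):=\varepsilon\Big(1-\frac1{\log_2(2N)}\Big),$$
and use the rule
$$N_{t+1}=\begin{cases}N_t+1&\text{if }d_t>\theta(N_t),\\ N_t&\text{otherwise.}\end{cases} \tag{14}$$

**Theorem 13 (Self-tuning horizon).** Let Assumptions 1 and 2 hold with a summable modulus, and use (14) with $N_0\ge2$.

(a) For all $x\in\mathbb X$, we have $J^{\rm av}_\infty(x,\mu)\le v_{\nu(N_0)}(x)+2\varepsilon+C\Omega_q(N_0)$.

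(b) If $\omega_q(n)\le Ln^p$ with $0\le p<1$, and $N_0$ is large enough in terms of $L,p,\varepsilon$, then $N_t=O\big((t\log^2t)^{1/(2-p)}\big)$, uniformly over such systems and their initial states.

(c) If $v_n$ converges uniformly to a constant and $N_0$ is large enough, then the horizon is never raised.

**Proof.** The realized horizons form a schedule, so (10)–(12) apply. For $s\le t$ we have $d_t\le d_s+\max_{s\le j\le t}(z_t-z_j)$. Hence (11) gives
$$d_t\le d_s+C\left(\frac{\omega_q(N_t)}{N_t}+\sum_{j=s}^{t-1}\frac{\omega_q(N_j)}{N_j^2}\right). \tag{15}$$
Given $t$, let $s\le t$ be the last time with $d_s\le\theta(N_s)$. It exists because $d_0=0$. Between $s$ and $t$, each horizon occurs at most twice. Thus, with an absolute constant $C_1$,
$$d_t\le\theta(N_s)+C_1\Omega_q(N_s). \tag{16}$$

(a) Apply (12) with $z=\inf_tz_t\le z_0$. Then $e_t\ge0$, and (16) gives $\limsup e_t\le\varepsilon+C_1\Omega_q(N_0)$. Also $\omega_q(N_t)/N_t\le\Omega_q(N_0)$. Divide by $T$ and bound $z_0$ by Lemma 14.

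(b) Put $h(N):=\theta(2N)-\theta(N)\ge\varepsilon/\log_2^2(4N)$. Since $\Omega_q(N)=O(N^{p-1})$, a large $N_0$ ensures $C_1\Omega_q(N)\le h(N)/2$ for all $N\ge N_0$. By (16) and monotonicity of $\theta$,
$$d_t\le\tfrac12\big(\theta(N_t)+\theta(2N_t)\big)\quad\text{for all }t.$$
Suppose the horizon is raised from $2N$ at time $t$, where $N\ge N_0$. Choose $s$ with $N_s=N$. Then $t\ge N$ and $d_t-d_s\ge h(N)/2$, so (15) yields
$$\frac{\varepsilon}{\log_2^2(4t)}\le CL\big(N^{p-1}+tN^{p-2}\big)\le CL\,tN^{p-2}.$$
For any $T$ with $N_T>2N_0$, this applies to $N=\lfloor(N_T-1)/2\rfloor$ and some $t<T$, which proves the claim.

(c) Let $c$ be the limit. Then $J_n\ge nc-o(N)$ uniformly over all trajectories and all $n\le N$. Together with (18) and Lemma 14, this shows that $w_N\to c$ uniformly. For large $N_0$, induction gives $d_t\le\varepsilon/2\le\theta(N_0)$ and $N_t=N_0$ for all $t$. $\square$

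The exponent in (b) is optimal. For $\omega(n)=n^p$, every schedule with $N_t=O(t^{1/(2-p)})$ has $\Delta_2=\infty$. By Theorem 10, every controller restricted to such a lookahead has worst-case loss $1$.

## 8 Discussion and conclusion

With a growing horizon, the average performance of LDE-MPC no longer depends on periodicity, strict dissipativity or controllability. For control invariant systems, inequality (3) with a summable modulus suffices. For nonincreasing $\omega(n)/n$, no deterministic controller with finite lookahead can handle a non-summable class. This necessity is a worst-case statement, and individual systems may be easier.

The constants in our proofs are large, so the bounds describe growth rates and are not tuning rules. Several questions remain open:

- For the linear discount, our upper and lower bounds differ through $\omega_1$ and $\omega$, whose ratio is at most logarithmic. We do not know whether this difference is necessary.
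- Both the scheduled and the self-tuning controller have memory. Can a state-dependent horizon give a static feedback with the same guarantee?
- Which one-sided condition plays the role of (3) under adversarial disturbances?

## 9 Technical parts of the proofs

The formulas for $b_r$ and $B_r$ give, for $1\le k\le r/2$ in the last two inequalities,
$$\frac{rb_r}3\le B_r\le rb_r,\qquad b_{r-k}\le\Big(1-\frac kr\Big)b_r,\qquad B_{r-k}\ge\frac{B_r}8. \tag{17}$$
We also use Abel's inequality: if $\pi_0\ge\dots\ge\pi_{n-1}\ge0$, then
$$\sum_{j=0}^{n-1}\pi_je_j\le\pi_0\max_{1\le k\le n}\sum_{j=0}^{k-1}e_j. \tag{18}$$
Assumptions 1 and 2 are in force in Lemmas 14–17.

The first lemma transfers (3) to the discounted values. An undiscounted optimal plan may begin with a large investment, which discounting penalizes. We show that the resulting improvement can be prolonged enough to pay for it.

**Lemma 14 (Discounted and undiscounted values).** For all $x\in\mathbb X$ and $r\ge1$,
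$$w_r(x)\le v_{\nu(r)}(x)+C\frac{\omega(r)}r. \tag{19}$$
Moreover, for $1\le n\le\nu(r)$ and $u\in\mathbb U^n(x)$,
$$J_n(x,u)\ge n\,w_r(x)-C\omega(r). \tag{20}$$

**Proof.** We prove by induction on $r$, simultaneously for all $x$, that
$$W_r(x)\le B_rv_{\nu(r)}(x)+1800\,\omega(r)b_r.$$
For $r\le12$, this follows from $W_r\le B_r\le12b_r$.

Let $r\ge13$, and put $n=\nu(r)$, $h=\lfloor n/2\rfloor$, $c=v_n(x)$ and $\bar\omega=\omega(r)$. Then $2\le n\le r/6$ and $r/36\le h\le n/2$. Take $u$ optimal for $V_n(x)$ and define
$$E_k:=J_k(x,u)-kc,\qquad I:=\max_{1\le k\le h}E_k.$$
By (3), $E_k\ge-\bar\omega$ for $1\le k\le n$.

Fix $1\le k\le h$ and let $y=x_u(k,x)$. The remaining $n-k$ steps of $u$ cost $(n-k)c-E_k$. Since $n-k\le\nu(r-k)\le r$, applying (3) at $y$ gives
$$v_{\nu(r-k)}(y)\le c+\frac{\bar\omega-E_k}{n-k}.$$
Follow $u$ for $k$ steps and then use a minimizer for $W_{r-k}(y)$. By (18) and the induction hypothesis,
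$$W_r(x)-B_rc\le b_rI+B_{r-k}\frac{\bar\omega-E_k}{n-k}+1800\,\bar\omega\,b_{r-k}. \tag{21}$$

- If $I\ge2\bar\omega$, choose $k$ with $E_k=I$. We have $B_{r-k}\ge B_r-kb_r\ge(r/3-k)b_r\ge2(n-k)b_r$ and $\bar\omega-E_k\le-I/2$. The middle term of (21) is therefore at most $-b_rI$, and the claim follows.
- If $I<2\bar\omega$, choose $k=h$. The middle term is at most $4\bar\omega B_r/n\le48\bar\omega b_r$, and $b_{r-h}\le\frac{35}{36}b_r$. The right-hand side of (21) is thus at most $(2+48+1750)\bar\omega b_r$.

This completes the induction. Dividing by $B_r$ gives (19). Combining (19) with (3) for $m=\nu(r)$ gives (20). $\square$

The next lemma replaces the turnpike property. It is a one-sided, quantitative counterpart of a result of Sorin, Venel and Vigeral [14], who show that uniform convergence of the values makes averages nearly constant along optimal trajectories.

Given $N$, define $s_0=N$ and $s_{i+1}=s_i-\nu(s_i)$ until the sequence reaches $1$. Note that $s_{i+1}\le\frac{11}{12}s_i$.

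**Lemma 15 (Tails of optimal trajectories).** Let $u$ be optimal for $W_N(x)$, and put $a_r:=w_r(x_u(N-r,x))$ for $1\le r\le N$. Then
$$a_r-a_N\le C\sum_{i:\,s_i>r}\frac{\omega(s_i)}{s_i}\le C\,\Omega_2(r). \tag{22}$$

**Proof.** Write $\ell_k$ for the stage costs along $u$. Let $2\le s\le N$ and $1\le n\le\nu(s)$. Since tails are optimal,
$$B_{s-n}(a_{s-n}-a_s)=\sum_{j=0}^{n-1}b_{s-j}(a_s-\ell_{N-s+j}).$$
By (20) at $x_u(N-s,x)$ and (18), the right-hand side is at most $C\omega(s)b_s$. By (17), $B_{s-n}\ge sb_s/24$. Hence $a_{s-n}\le a_s+C\omega(s)/s$. Iterating along $s_0,s_1,\dots$, with a shortened last step if needed, proves the first inequality.

For the second, use $\omega(s)/s\le2\sum_{n=s}^{2s-1}\omega(n)/n^2$. Since the $s_i$ decrease geometrically, each integer lies in a bounded number of the intervals $[s_i,2s_i)$. $\square$

**Lemma 16 (Extending the horizon).** For all $x\in\mathbb X$ and $N\ge1$,
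$$w_{N+1}(x)\le w_N(x)+C\frac{\omega_q(N)}{N^2}.$$

**Proof.** Keep the notation of Lemma 15 and put
$$S_r:=\sum_{i=1}^rb_i(\ell_{N-i}-a_N)=B_r(a_r-a_N),\qquad S_0:=0.$$
In particular, $S_N=0$. Append any admissible input to $u$. Using $b_1=1$ and $b_{r+1}=(1+q/r)b_r$, we obtain
$$W_{N+1}(x)-B_{N+1}a_N\le1+\sum_{r=1}^N\Big(1+\frac qr\Big)(S_r-S_{r-1})=1+\sum_{r=1}^{N-1}\frac{qB_r}{r(r+1)}(a_r-a_N).$$
The coefficients in the last sum lie in $[0,r^{q-1}]$. By (22), that sum is at most $C\sum_is_i^{q-1}\omega(s_i)$.

For $q=2$, we have $\sum_is_i\omega(s_i)\le12N\omega(N)$. For $q=1$, we use
$$\omega(s_i)\le12\sum_{s_i<n\le s_{i-1}}\frac{\omega(n)}n\qquad(i\ge1),$$
which gives $\sum_i\omega(s_i)\le12\omega_1(N)$. In both cases,
$$W_{N+1}(x)-B_{N+1}w_N(x)\le CN^{q-1}\omega_q(N).$$
Divide by $B_{N+1}\ge N^{q+1}/6$. $\square$

**Lemma 17 (Closed-loop estimates).** Let $(N_t)$ be a schedule, $R\ge0$ and $T\le\infty$. Suppose an admissible trajectory with stage costs $\ell_t$ satisfies
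$$b_{N_t}\ell_t+W_{N_t-1}(x(t+1))\le W_{N_t}(x(t))+R\qquad(t<T). \tag{23}$$
Then (10) holds for $t<T$ and (11) holds for $s\le t\le T$, both with $C(1+R)$ in place of $C$. The MPC closed loop satisfies (23) with $R=0$.

**Proof.** The last statement is (6). Put $K=1+R$. Write $N=N_t$, so that $B_{N-1}=\tau_tb_N$. Subtracting $B_Nz_t$ in (23) and dividing by $b_N\ge N$ gives
$$\ell_t-z_t+\tau_t\big(w_{N-1}(x(t+1))-z_t\big)\le R/N.$$
One or two applications of Lemma 16 give $z_{t+1}\le w_{N-1}(x(t+1))+C\omega_q(N)/N^2$. This proves (10).

Next, let $s<t\le\min\{T,s+\nu(N_s)\}$. Put $\zeta_j=z_j-z_s$ and $\eta=CK\omega_q(N_t)/N_s$. For $s\le j<t$, (10) implies
$$\zeta_{j+1}\le(1+\tau_j^{-1})\zeta_j+\tau_j^{-1}(z_s-\ell_j+\eta).$$
Since $\zeta_s=0$, iteration yields
$$\zeta_t\le\sum_{j=s}^{t-1}\pi_j(z_s-\ell_j+\eta),\qquad \pi_j:=\tau_j^{-1}\prod_{i=j+1}^{t-1}(1+\tau_i^{-1}).$$
The weights $\pi_j$ are nonincreasing because $\tau_j$ is nondecreasing. From $\tau_j\ge N_s/6$ and $t-s\le N_s/2$ we get $\pi_s\le6e^3/N_s$.

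We now apply (20) at $x(s)$, with $r=N_s$, to the realized trajectory. It bounds every partial sum of $z_s-\ell_j+\eta$ by $CK\omega_q(N_t)$. By (18) and $N_t\le\frac32N_s$,
$$z_t\le z_s+CK\frac{\omega_q(N_t)}{N_t}. \tag{24}$$

For general $s\le t$, set $t_0=s$ and $t_{i+1}=t_i+\nu(N_{t_i})$, and choose $k$ with $t_k\le t<t_{k+1}$. Adding (24) over the blocks gives
$$z_t-z_s\le CK\left(\frac{\omega_q(N_t)}{N_t}+\sum_{i=1}^k\frac{\omega_q(N_{t_i})}{N_{t_i}}\right).$$
By (9), the terms with $i<k$ sum to at most $27\sum_{j=s}^{t-1}\omega_q(N_j)/N_j^2$. The term with $i=k$, if present, is at most $\frac32\omega_q(N_t)/N_t$. This proves (11). $\square$

**Lemma 18 (Relaxed and original problems).** Let Assumptions 1 and 3 hold with a summable modulus, and let $\gamma>0$. There is $r\ge2$, depending only on $\omega$ and $\gamma$, such that
$$W_N(x)\le\hat W_N(x)+B_r$$
for all $N\ge r$ and $x\in\mathbb X$ with $\hat w_N(x)\le\bar c-\gamma$.

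**Proof.** Choose $r$ with $3\omega(r)/r<\gamma/2$ and $C\Omega_2(r)\le\gamma/2$, where $C$ is the last constant in (22). Take an optimal relaxed trajectory for $\hat W_N(x)$, and let $y$ be its state at time $N-r$. Lemma 15, applied to the relaxed system, gives $\hat w_r(y)\le\bar c-\gamma/2$. So $y$ is not the added absorbing state, and the first $N-r$ steps are admissible for (1).

If $\mathbb U^r(y)$ were empty, then $v_r(y)=\infty$. Inequality (13) with $m=r$, together with (18) and (17), would give
$$\hat w_r(y)\ge\bar c-\frac{b_r\omega(r)}{B_r}\ge\bar c-\frac{3\omega(r)}r>\bar c-\frac\gamma2,$$
a contradiction. We can therefore replace the last $r$ steps by admissible ones. This increases the weighted cost by at most $B_r$. $\square$

**Proof of Proposition 4.** Let $1\le n\le m$ and $u\in\mathbb U^n(x)$.

(a) Finiteness of $V_1$ gives control invariance. Moreover,
$$nv_m(x)\le ng(x)+\rho(m)\le J_n(x,u)+2\rho(m).$$

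(b) The input $0$ gives control invariance. The mean $\bar u\in\mathbb U$ of the inputs satisfies $\|G\bar u\|\le\operatorname{diam}(\mathbb X)/n$. Hoffman's bound [5] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Hence there is $u^0\in\mathbb U$ with $Gu^0=0$ and $\|u^0-\bar u\|=O(1/n)$. Convexity and Hölder continuity give, for some $L\ge1$ independent of $x,u,n$,
$$\ell_2(u^0)\le\frac1n\sum_{k=0}^{n-1}\ell_2(u(k))+Ln^{p-1}.$$
Insert $m-n$ copies of $u^0$ at a state minimizing $\ell_1$ among $x_u(0,x),\dots,x_u(n-1,x)$. Each inserted step leaves the state unchanged and costs at most $J_n(x,u)/n+Ln^{p-1}$. Thus $nv_m(x)\le J_n(x,u)+Lm^p$.

(c) If the trajectory avoids $\mathbb Y$ before time $n$, summing the dissipation inequality gives $J_n(x,u)\ge n(c+\eta)-2\bar\lambda$, which implies (4). Otherwise, let $x_u(k,x)\in\mathbb Y$ with $k<n$. Then
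$$V_m(x)-mc\le J_k(x,u)-kc+D\le J_n(x,u)-nc+2\bar\lambda+D.$$
The right-hand side is nonnegative by dissipativity. It therefore also bounds $\frac nm(V_m(x)-mc)$, which is (4). $\square$
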